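# Sharp Thresholds for Birth Pruning in Variational Multi-object Detection and Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PiVoT tracker of Gan, Li, Godsill, Davies and Hopgood discards candidate births whose association mass is small. Their main theorem gives a threshold below which coordinate ascent drives this mass to zero. We show that, for learned shapes and $M$ measurements, their threshold is necessarily $O(1/\log M)$. We replace it by a threshold $L^\circ$ that is optimal for positional data up to a factor $1+O(L^\circ)$ as $L^\circ\to0$, uniformly over data sets. In $d$-dimensional Poisson clutter, $L^\circ\sim d/(2\log\log M)$. Below it, the mass reaches $\varepsilon$ in $\log^*(1/\varepsilon)+O(1)$ rounds, and this count is exact. A local version removes the dependence on scene size and covers the update order listed in PiVoT's algorithm. Both guarantees allow Doppler measurements and non-uniform clutter. Finally, a shrinking birth of mass at most $d/(d+2)$ can be removed along a path of increasing evidence lower bound. This constant is sharp, and in the plane it equals PiVoT's heuristic threshold $0.5$.

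## I. Introduction

Finding new objects in a cluttered radar scan is expensive because they can appear anywhere. PiVoT [1] covers the surveillance area with candidate births and fits them, together with existing tracks, by coordinate ascent variational inference (CAVI) under the Poisson measurement model of [2]. Most candidates explain nothing. They are discarded once their *association mass*, the expected number of measurements assigned to them, is small.

The main theorem of [1] (Theorem IX.1 there) supplies a threshold below which the mass provably decreases to zero. For learned shapes, that threshold shrinks with the total number of measurements, however far they lie from the birth. The theorem does not say how much the threshold could be raised, and it is restricted to uniform clutter, positional measurements and one order of updates. The simulations in [1] use the heuristic value $0.5$ instead. This paper determines how large a valid threshold can be, and what remains true at $0.5$.

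### A. Related work

The closest work is [1], from which we take the strategy of bounding the next mass by a scalar function of the current one. For *known* shapes, [1, Appendix I] also maximises a kernel sum over the scene, which anticipates our peak statistic. We know of no later strengthening of that theorem.

The factor $e^{-d/(2x)}$ that suppresses a component of mass $x$ already appears in Attias [3]. He notes that, with improper priors on both mean and precision, components holding at most one observation are eliminated. Figueiredo and Jain [4] build an annihilation threshold into a penalised EM step. Wang and Yang [5] and Pham, Le and Ho [6] study the emptying of redundant components at global maximisers of the evidence lower bound (ELBO) in large samples. These results do not decide the fate of a component along a given PiVoT run.

Two further ideas are borrowed. Pruning by following a one-dimensional section of the objective is familiar from sparse Bayesian learning [7], [8]. Our barrier argument is a version of the capture property of majorise-minimise algorithms [9].

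### B. Contributions

We strengthen the theorem of [1] in three ways.

1. **An asymptotically optimal threshold and the exact rate** (Theorem III.1). The threshold is never below the one that [1] provides for learned shapes. In Poisson clutter it has order $1/\log\log M$, whereas every admissible choice in [1] gives $O(1/\log M)$ (Proposition III.2).
2. **A local certificate** (Theorem III.3). It holds for both update orders, and at a typical location it does not deteriorate as the scene grows.
3. **A sharp data-free constant** (Theorem III.4). Removing a shrinking birth of mass at most $d/(d+2)$ crosses no ELBO barrier, and no local maximum contains so small a birth.

We keep the flat positional birth prior of [1]. Optimality is proved for the positional model, and the guarantees also hold with Doppler measurements.

### C. Paper layout

Section II recalls the model, the updates and the existing guarantee. Section III states the results and Section IV concludes. The proofs are in Appendices A–D.

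## II. Problem formulation

### A. Model for measurements and births

Consider one scan of measurements $Y_1,\dots,Y_M$, with positions $y_j\in\mathbb R^d$ and $d\ge2$. Each of finitely many objects $l$ has a state $X_l$, a rate $\Lambda_l$ and a shape precision $P_l$, with independent Gaussian, Gamma and Wishart priors. Its prior probability of existing and being detectable is $p_l$. The label $\theta_j$ gives the origin of $Y_j$, with $0$ for clutter. Stage 1 of PiVoT targets the density proportional to

$$
\prod_l p(X_l)p(\Lambda_l)p(P_l)e^{-p_l\Lambda_l}\prod_j\omega_j(\theta_j). \tag{1}
$$

Here $\omega_j(0)$ is the clutter intensity at $Y_j$. In the positional model, $\omega_j(l)=p_l\Lambda_l\,\mathcal N(y_j;HX_l,P_l^{-1})$, where $HX_l$ is the position. The Doppler model multiplies this by a Gaussian density for the radial velocity, with variance $\sigma_v^2$ and mean linear in the object's velocity.

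Fix a birth $k$ and write $p=p_k$. Its Gamma prior has shape $\eta'$ and scale $\rho'$. Its Wishart prior has scale $\Psi^{-1}$ and $\phi'>d-1$ degrees of freedom, so $\phi'>1$.

**Assumption 1.** The clutter intensity is positive at every measurement, and the position of birth $k$ has a flat prior. In the Doppler model, its velocity has an independent proper Gaussian prior.

Set $\lambda_j=\omega_j(0)$ in the positional model and $\lambda_j=\sqrt{2\pi\sigma_v^2}\,\omega_j(0)$ in the Doppler model. The ELBO $\mathcal F(q)$ is the expected logarithm of (1) plus the entropy of $q$, with the flat density taken to be $1$. State coordinates that do not enter the likelihood are integrated out.

### B. Coordinate ascent updates

Let $r_j=q(\theta_j=k)$, and let $x=\sum_jr_j$ be the mass. Write $\mathcal N(m,C)$ for the variational law of the birth's position and $S=(\mathbb E_qP_k)^{-1}$ for its extent. The updates of [1] are as follows.

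- **Rate update.** The Gamma factor gets shape $\eta'+x$ and scale $\rho=\rho'/(1+p\rho')$.
- **Shape update.** The Wishart factor gets $\phi'+x$ degrees of freedom, and
$$
(\phi'+x)S=\Psi+\sum_jr_j(y_j-m)(y_j-m)^\top+xC. \tag{2}
$$
- **State update.** The position gets $m=\sum_jr_jy_j/x$ and $C=S/x$. In the Doppler model the velocity is updated as a separate Gaussian factor.
- **Association update.** Each label gets $q(\theta_j=l)\propto\exp\mathbb E_q\log\omega_j(l)$.

Round $t$ starts from associations $r^t$ of mass $x_t$, updates the object factors to obtain $(m_t,S_t,C_t)$, and ends by computing $r^{t+1}$. A run may start from any factors with $x_0>0$.

The order is *shape-first* if the shape update precedes the state update, and *state-first* otherwise. The theorem of [1] is proved for the shape-first order, while Algorithm 1 of [1] lists the state-first order.

With $\psi$ and $\psi_d$ the ordinary and multivariate digamma functions, put

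$$
\gamma(x)=p\rho\Big(\frac{2}{\phi'+x}\Big)^{d/2}\exp\Big[\psi(\eta'+x)+\tfrac12\psi_d\Big(\frac{\phi'+x}2\Big)\Big],\qquad \tau_t=\tfrac12\operatorname{Tr}(S_t^{-1}C_t).
$$

In the association update, drop the other objects from the denominator and bound any Doppler density by $(2\pi\sigma_v^2)^{-1/2}$. This gives, in either order,

$$
r_j^{t+1}\le\frac{u_j}{1+u_j},\qquad u_j=\gamma(x_t)\,e^{-\tau_t}\,\frac{\mathcal N(y_j;m_t,S_t)}{\lambda_j}. \tag{3}
$$

Equality holds in the positional model when the birth is the only object. In the shape-first order, $\tau_t=d/(2x_t)$.

### C. The existing guarantee

Take the positional model with $\lambda_j=\lambda$ and the shape-first order. Put

$$
c(s)=\frac{\gamma(s)}{\lambda}\,\mathcal N\Big(0;0,\frac{\Psi}{\phi'+s}\Big),\qquad \alpha=c(s)e^{-d/(2s)}.
$$

In [1], a number $B$ is called *admissible* for $s>0$ if every association of mass below $s$ leads to updated parameters satisfying

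$$
\sum_j\frac{1+\alpha}{e^{Q_j/2}+\alpha}\le B,\qquad Q_j=(y_j-m)^\top S^{-1}(y_j-m). \tag{4}
$$

The choice $B=M$ always works, and it is the only one given there for learned shapes. Let $L_{\rm G}(s,B)$ be the largest $L\le s$ such that

$$
B\,\frac{c(s)e^{-d/(2x)}}{1+c(s)e^{-d/(2x)}}<x\qquad\text{for all }x\in(0,L). \tag{5}
$$

Theorem IX.1 of [1] expresses $L_{\rm G}$ through the Lambert W function and shows that any mass below it decreases monotonically to zero. Our replacement can be summarised as follows.

**Theorem III.1 (informal).** *Weight the measurements by their inverse clutter intensity, blur them with the prior extent, and let $\kappa$ be the peak of the result. For large $\kappa$, a birth dies once its mass is below about $d/(2\log\kappa)$, and no appreciably higher threshold is valid.*

## III. Theoretical analysis

Assumption 1 holds throughout.

### A. A sharp threshold on the association mass

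We first define the proposed threshold and the benchmark against which it is measured.

**Definition 1 (Peak threshold).** Let $Z(z,S)=\sum_j\mathcal N(y_j;z,S)/\lambda_j$, and define

$$
\kappa(x)=\max_zZ\Big(z,\frac{\Psi}{\phi'+x}\Big),\qquad U(x)=\gamma(x)\kappa(x)e^{-d/(2x)},\qquad J(x)=\frac{MU(x)}{M+U(x)}.
$$

The peak threshold is $L^\circ=\inf\{x>0:J(x)\ge x\}$, with $\inf\emptyset=\infty$.

**Definition 2 (Optimal threshold).** Fix the measurements, the clutter intensity and the birth prior. A number $L$ is *safe* if, in the shape-first order, $x_t<L$ at some round implies $x_t\to0$, whatever the initialisation and the other objects. Let $L^\star$ be the supremum of the safe numbers.

Write $\log^*u$ for the number of successive logarithms needed to bring $u$ to at most $1$.

**Theorem III.1.** *Consider the shape-first order.*

*(a) We have $L^\circ>0$. If $x_{t_0}<L^\circ$, then $x_{t+1}\le J(x_t)<x_t$ for all $t\ge t_0$, and $x_t\to0$.*

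*(b) On every run with $x_t\to0$,*

$$
\log\frac1{x_{t+1}}=\frac{d}{2x_t}+O(1).
$$

*The first round with $x_t\le\varepsilon$ is $\log^*(1/\varepsilon)+O(1)$ as $\varepsilon\to0$. The constants may depend on the run.*

*(c) In the positional model there are $\ell_0,c_0>0$, depending only on $d$ and $\phi'$, such that every data set with $L^\circ\le\ell_0$ satisfies*

$$
\frac1{L^\circ}-\log\frac{\phi'}{\phi'-1}-c_0L^\circ\ \le\ \frac1{L^\star}\ \le\ \frac1{L^\circ}. \tag{6}
$$

*In particular, $L^\star=L^\circ(1+O(L^\circ))$.*

*Remark 1.* The converse in (c) is not a transient effect. Proposition A.3 constructs a birth that starts just above $L^\circ$ and never falls below its initial mass.

*Remark 2.* One evaluation of $\kappa$ suffices to certify a proposed $L\le d/2$. By Lemma A.1, $U(x)/x$ increases on $(0,d/2]$, so $U(L)\le L$ implies $L\le L^\circ$. The simulations of [1] use $d=2$, $p=0.2$, $\eta'=2$, $\rho'=4$ and $\phi'=3$, for which $\gamma(x)=\frac49e^{2\psi(2+x)}/(3+x)$. With these priors, $L=0.5$ is safe if $\kappa(0.5)\le7$, and $L=0.25$ is safe if $\kappa(0.25)\le31$, for any $M$.

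The next result shows that tuning the admissible bound cannot recover Theorem III.1.

**Proposition III.2.** *Take the setting of Section II-C, with $\lambda$ and the prior fixed.*

*(a) $L^\circ\ge L_{\rm G}(s,M)$ for every $s>0$.*

*(b) $L_{\rm G}(s,B)=O(1/\log M)$ as $M\to\infty$, uniformly over the data, $s$ and all admissible $B$.*

*(c) Suppose the measurements form a homogeneous Poisson process of fixed intensity on $[0,n]^d$. As $n\to\infty$, both $L^\circ\log\log M$ and $L^\star\log\log M$ converge in probability to $d/2$.*

### B. A local certificate for either update order

By Theorem III.1(c), a test based on the mass alone must allow for the densest cluster in the scene. Using the birth's position lets us discount distant clusters.

**Definition 3 (Local peak).** Let $f(z)=Z(z,\Psi/(\phi'+1))$ and $\|w\|_t^2=w^\top S_t^{-1}w/(d+2)$. Define

$$
K_t=\max_z\frac{f(z)}{1+\|z-m_t\|_t}\ \le\ \kappa(1).
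$$

Put $\beta=1+2/\phi'$. Set $a=d/2$ in the shape-first order and $a=d/(2\beta)$ in the state-first order. Finally, let $\bar x=\min\{a/2,\,2/(d+4)\}$.

**Theorem III.3.** *In either order, suppose that at some round*

$$
x_t\le\bar x,\qquad \tau_t\ge a/x_t,\qquad 4\gamma(1)K_te^{-a/x_t}\le x_t. \tag{7}
$$

*Then (7) holds at every later round, and from that round on*

$$
x_{t+1}\le2\gamma(1)K_te^{-a/x_t}\le x_t/2 .
$$

*Conversely, if $x_t\to0$, then (7) holds for all large $t$.*

*Remark 3.* The condition on $\tau_t$ is automatic in the shape-first order, but it cannot be omitted in the state-first order. Take one positional measurement, no other objects, and initial extent $x_0\Psi$. Then $\tau_0\le d\phi'/2$, so $x_1$ stays bounded away from zero as $x_0\to0$.

**Corollary III.3.1.** *Suppose the positions form a finite Poisson process with intensity at most $\bar\lambda$, and that $\lambda_j\ge\underline\lambda>0$. Fix $\sigma>0$ and $L\in(0,\bar x]$. There is a random set $\mathcal G\subset\mathbb R^d$ such that (7) holds whenever*

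$$
m_t\in\mathcal G,\qquad S_t\preceq\sigma^2I,\qquad x_t\le L,\qquad \tau_t\ge a/x_t .
$$

*Every fixed $z$ satisfies $\Pr(z\notin\mathcal G)\le c_1\exp(-c_2Le^{a/L})$, where $c_1,c_2>0$ depend only on $d,\sigma,\bar\lambda,\underline\lambda$ and the birth prior.*

*Remark 4.* A constant threshold is therefore valid outside a small expected fraction of the area, however large the scene. This is a fraction of area and not of births, since births tend to move towards clusters.

### C. A data-free threshold

No constant is safe for all data sets, by Proposition III.2(c). A constant threshold nevertheless has an exact meaning in terms of the ELBO.

**Definition 4 (Removal path).** For $\zeta\in(0,1]$, obtain $q_\zeta$ from $q$ by replacing each $r_j$ by $\zeta r_j$ and $C$ by $C/\zeta$. The other association probabilities of each measurement are rescaled proportionally, and all remaining factors are unchanged. As $\zeta\to0$, the associations tend to those obtained by pruning the birth.

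**Theorem III.4.** *(a) Suppose that, just after an association update,*

$$
x\le\frac d{d+2}\qquad\text{and}\qquad x\operatorname{Tr}(S^{-1}C)\le d. \tag{8}
$$

*Then $\mathcal F(q_\zeta)$ strictly increases as $\zeta$ decreases from $1$ to $0$. In the shape-first order, the second condition says that the mass has not just increased.*

*(b) At every local maximum of $\mathcal F$, the birth has mass greater than $d/(d+2)$.*

*(c) For every $b\in(d/(d+2),1)$, some positional problem has a local maximum at which the birth has mass $b$. Hence the constant in (a) and (b) cannot be increased.*

*Remark 5.* Under the flat prior, $\mathcal F(q_\zeta)\to\infty$ as $\zeta\to0$ for any birth, so comparing endpoints says nothing. The content of (a) is that no barrier lies on the way. It does not assert that unpruned CAVI would have eliminated the birth. The constant is $0.5$ for $d=2$ and $0.6$ for $d=3$.

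## IV. Conclusion

The mass below which a PiVoT birth must die is governed by the peak of the blurred measurement intensity, and Theorem III.1 identifies it up to a relative error that vanishes with the threshold. A local test gives guarantees that do not weaken with scene size, and the planar heuristic $0.5$ is the sharp constant for barrier-free removal. We have not measured the effect on run time. Since dying births decay so quickly, a higher threshold can be expected to save only a few rounds per birth. The optimal threshold for the Doppler model remains open.

## Appendix A. Supporting results and proof of Theorem III.1

### 1) Preliminary lemmas

The first lemma controls learned shapes. By (2), the extent is never narrower than $\Psi/(\phi'+x)$, and widening a Gaussian kernel cannot raise the peak of $Z$.

**Lemma A.1.** *If $S\succeq S'\succ0$, then*

$$
Z(z,S)=\mathbb E\,Z(z+\xi,S'),\qquad \xi\sim\mathcal N(0,S-S'). \tag{9}
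$$

*The functions $\kappa$ and $\gamma$ are positive, continuous and nondecreasing on $[0,\infty)$.*

*Proof.* Identity (9) is Gaussian convolution, and it implies that $\kappa$ is nondecreasing. The formula for the Gaussian density shows that $\kappa(x)/(\phi'+x)^{d/2}$ is nonincreasing. These two facts give continuity.

With $\phi=\phi'+x$,

$$
(\log\gamma)'(x)=\psi'(\eta'+x)+\frac14\sum_{i=0}^{d-1}\Big[\psi'\Big(\frac{\phi-i}2\Big)-\frac2\phi\Big].
$$

This is positive because $\psi'(u)>1/u$ for $u>0$. ∎

Write $h(r)=-r\log r-(1-r)\log(1-r)$.

**Lemma A.2.** *Consider the positional model with the birth as the only object. Fix $r\in[0,1]^M$ of mass $x>0$. Let $\bar y$ and $V$ be the mean and covariance of the $y_j$ under the weights $r_j/x$, and put $\phi=\phi'+x$. The ELBO is maximised over the object factors at Gamma parameters $(\eta'+x,\rho)$, Wishart degrees of freedom $\phi$, and*

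$$
m=\bar y,\qquad S=\frac{\Psi+xV}{\phi-1},\qquad C=\frac Sx. \tag{10}
$$

*The maximum is*

$$
\mathcal E(r)=\sum_j[h(r_j)-r_j\log\lambda_j]-\frac d2\log x-\frac{\phi-1}2\log|\Psi+xV|+A(x), \tag{11}
$$

*where, up to an affine function of $x$ determined by the prior,*

$$
A(x)=\log\Gamma(\eta'+x)+\log\Gamma_d(\phi/2)-\frac d2\big[\phi\log\phi-(\phi-1)\log(\phi-1)\big].
$$

*Proof.* Maximising over the rate and shape factors replaces their terms by the logarithms of their normalising constants. This produces the two log-Gamma terms in $A$. With $T=\Psi+xV$, the part that still depends on $(m,C)$ is

$$
\tfrac12\log|C|-\tfrac\phi2\log\big|T+x(\bar y-m)(\bar y-m)^\top+xC\big|.
$$

It is largest at $m=\bar y$. In terms of the eigenvalues $\mu_i$ of $xT^{-1}C$, it then equals

$$
\tfrac12\sum_i[\log\mu_i-\phi\log(1+\mu_i)]-\tfrac d2\log x-\tfrac{\phi-1}2\log|T|.
$$

Since $\phi>1$, the maximum is at $\mu_i=1/(\phi-1)$. Substitution gives (11), and (2) gives (10). ∎

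### 2) Construction of a surviving birth

**Proposition A.3.** *Consider the positional model with the birth as the only object. Suppose $b\in(0,1)$ satisfies $\chi:=\phi'-1-b^2/(1-b)>0$ and*

$$
U(b)>\frac{b\,e^{b}}{1-b}\Big(\frac{\phi'+b}{\chi}\Big)^{d/2}. \tag{12}
$$

*Then, in either order, there is a run with $x_0=b$ and $x_t>b$ for all $t\ge1$.*

*Proof.* The function (11) is continuous on the compact set $\{r\ge0:\sum_jr_j=b\}$. Hence some $q^*$ maximises $\mathcal F$ among all states of mass $b$. Its parameters $(r,m,S,C)$ satisfy (10). If we vary only the associations $r'$ and the position mean $z$, the ELBO is a constant plus

$$
\sum_j[r_j'\log u_j(z)+h(r_j')],\qquad u_j(z)=\gamma(b)e^{-d/(2b)}\frac{\mathcal N(y_j;z,S)}{\lambda_j}. \tag{13}
$$

*Step 1: the extent of $q^*$ is narrow.* For $w\in\mathbb R^d$ and small $|\epsilon|$, take

$$
r_j'=r_j\big(1+\epsilon w^\top(y_j-m)\big),\qquad z=m+\epsilon Vw.
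$$

The mass is still $b$, and $z$ is the new weighted mean. Up to terms affine in $\epsilon$, (13) therefore equals

$$
\sum_jh(r_j')+\tfrac b2\epsilon^2\,w^\top VS^{-1}Vw.
$$

Its second derivative at $0$ is nonpositive. Since $r_j\le b$, this gives

$$
b\,w^\top VS^{-1}Vw\le\sum_j\frac{r_j}{1-r_j}\big(w^\top(y_j-m)\big)^2\le\frac b{1-b}\,w^\top Vw .
$$

Each eigenvalue $\mu$ of $S^{-1/2}VS^{-1/2}$ thus satisfies $\mu^2\le\mu/(1-b)$, so $V\preceq S/(1-b)$. Inserting this in (10) yields

$$
\frac{\Psi}{\phi'+b}\preceq S\preceq\frac\Psi\chi .
$$

Comparing determinants and exponents in the Gaussian densities, we obtain

$$
\max_z\sum_ju_j(z)\ge\Big(\frac\chi{\phi'+b}\Big)^{d/2}U(b). \tag{14}
$$

*Step 2: the mean of $q^*$ nearly attains the peak.* Put $u(z)=\sum_ju_j(z)$. We use the bounds

$$
v-v^2\le-(1-v)\log(1-v)\le v,\qquad v\in[0,1).
$$

By the log-sum inequality, (13) at $(r,m)$ is at most $b\log(u(m)/b)+b$. For any $z$, the choice $r'_j=b\,u_j(z)/u(z)$ has mass $b$ and makes (13) at least $b\log(u(z)/b)+b-b^2$. Maximality of $q^*$ gives $u(m)\ge e^{-b}u(z)$. By (12) and (14), it follows that $u(m)>b/(1-b)$.

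*Step 3: the mass cannot return to $b$.* Start CAVI at $q^*$. The object factors are already optimal, so round $0$ changes only the associations. Equality in (3) gives

$$
x_1=\sum_j\frac{u_j(m)}{1+u_j(m)}\ge\frac{u(m)}{1+u(m)}>b .
$$

The ELBO is strictly concave in $r$, and $r$ has changed, so the ELBO now exceeds $\mathcal F(q^*)$. It never decreases afterwards.

Suppose a later association update took the mass from above $b$ to at most $b$. The segment between the old and new associations would contain a point of mass $b$. By concavity, the ELBO there would exceed $\mathcal F(q^*)$, contradicting the choice of $q^*$. ∎

### 3) Proof of Theorem III.1

*(a)* By (2), $S_t\succeq\Psi/(\phi'+x_t)$. Lemma A.1 gives $Z(m_t,S_t)\le\kappa(x_t)$, so the quantities in (3) satisfy $\sum_ju_j\le U(x_t)$. The function $u/(1+u)$ is increasing and concave, so Jensen's inequality gives $x_{t+1}\le J(x_t)$.

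Since $J(x)\le U(x)=o(x)$ as $x\to0$, we have $L^\circ>0$. Below $L^\circ$ the masses strictly decrease. A positive limit $x_\infty<L^\circ$ would satisfy $x_\infty\le J(x_\infty)$ by continuity, which is impossible.

*(b)* The bound $x_{t+1}\le U(x_t)$ gives $x_{t+1}=O(e^{-\tau_t})$, and hence $x_{t+1}/x_t\to0$.

For the reverse bound, note that every $m_t$ lies in the convex hull of the measurements. Equation (2) gives

$$
(\phi'+x_t)S_t=\Psi+O(x_t)+\frac{x_t}{x_{t-1}}S_{t-1},
$$

so $S_t\to\Psi/\phi'$. In the Doppler model, the velocity factor is its proper prior multiplied by Gaussian likelihoods raised to powers $r^t_j\to0$. Its mean and covariance converge, so the expected Doppler log-likelihoods stay bounded. Thus the birth's unnormalised association weight for $Y_1$ lies between two positive multiples of $e^{-\tau_t}$.

Every other object has mass at most $M$. Its extent is therefore bounded below by its own version of (2), and its association weight is bounded above. It follows that $x_{t+1}\ge r_1^{t+1}$ is at least a positive multiple of $e^{-\tau_t}$. This proves the first claim.

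Equivalently, $|\log\tau_{t+1}-\tau_t|\le c$ for some $c>0$ and all large $t$. Since $\tau_t\to\infty$, from some round $t_1$ onwards

$$
\tau_{t+1}-2c\ge e^{\tau_t-2c},\qquad \tau_{t+1}+2c\le e^{\tau_t+2c}.
$$

So $\tau_{t_1+n}$ lies between the $n$-fold iterated exponentials of two fixed numbers. The number of rounds needed to reach $\tau_t\ge d/(2\varepsilon)$ is therefore $\log^*(1/\varepsilon)+O(1)$.

*(c)* Part (a) gives $L^\star\ge L^\circ$. Put

$$
\delta=\log\frac{\phi'}{\phi'-1}+c_0L^\circ,\qquad \frac1b=\frac1{L^\circ}-\delta .
$$

Assume that $c_0L^\circ\le1$ and that $L^\circ$ is small in terms of $d$ and $\phi'$. Then $L^\circ<b\le2L^\circ<1$ and $\chi>0$. The implied constants below depend only on $d$ and $\phi'$.

By continuity, $U(L^\circ)\ge J(L^\circ)=L^\circ$. Since $\gamma\kappa$ is nondecreasing, $U(b)\ge L^\circ e^{d\delta/2}$. Using $L^\circ/b=1-\delta L^\circ$, we obtain

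$$
\log\frac{U(b)}b\ge\frac d2\log\frac{\phi'}{\phi'-1}+\frac d2c_0L^\circ-O(L^\circ).
$$

On the other hand,

$$
\log\Big[\frac{e^b}{1-b}\Big(\frac{\phi'+b}\chi\Big)^{d/2}\Big]=\frac d2\log\frac{\phi'}{\phi'-1}+O(L^\circ).
$$

Choosing $c_0$ large and then $\ell_0$ small ensures (12). By Proposition A.3, no $L>b$ is safe. Hence $L^\star\le b$, which completes the proof of (6). ∎

## Appendix B. Proof of Proposition III.2

*(a)* Bounding each Gaussian density by its maximum gives $\gamma(x)\kappa(x)\le Mc(x)\le Mc(s)$ for $x\le s$. Hence $J(x)$ is at most the left side of (5) with $B=M$.

*(b)* Apply the definition of admissibility to the uniform association $r_j=x/M$ with $x<s$. Let $V$ be the empirical covariance of the measurements. Whatever the previous state, (2) gives $(\phi'+x)S\succeq xV$, and the state update sets $m$ to the empirical mean. Therefore

$$
\frac1M\sum_jQ_j=\operatorname{Tr}(S^{-1}V)\le\frac{d(\phi'+x)}x .
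$$

Each summand in (4) is at least $e^{-Q_j/2}$. Applying Jensen's inequality and letting $x\uparrow s$ gives

$$
B\ge M\exp\Big(-\frac d2-\frac{d\phi'}{2s}\Big).
$$

Let $\ell=\min\{L_{\rm G}(s,B),1\}$, so that $\ell\le s$. Letting $x\uparrow\ell$ in (5) and using $c(s)\ge c(0)$, we find

$$
M\,\frac{c(0)}{1+c(0)}\exp\Big(-\frac d2-\frac{d(\phi'+1)}{2\ell}\Big)\le1 .
$$

Thus $\ell\le d(\phi'+1)/(2\log M-O(1))$ for large $M$. This bound is eventually below $1$, and then $\ell=L_{\rm G}(s,B)$.

*(c)* Let $N_i$ count the measurements in the cell $i+[0,1)^d$, for $i\in\mathbb Z^d$, and let $N=\max_iN_i$. Uniformly in $x\in[0,1]$, the product $\gamma(x)\kappa(x)$ lies between two positive constant multiples of $N$. For the lower bound, place $z$ in the fullest cell. For the upper bound, sum the Gaussian tails over all cells.

Fix $\epsilon\in(0,1)$ and put $x_\pm=(1\pm\epsilon)d/(2\log N)$. As $N\to\infty$, we have $U(x_-)/x_-\to0$, so $L^\circ\ge x_-$ by Remark 2. Also $U(x_+)\to\infty$ and $J\ge U/(1+U)$, so $L^\circ\le x_+$. Hence $L^\circ\sim d/(2\log N)$.

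There are $(1+o(1))n^d$ cells with independent Poisson counts. Each full cell satisfies $\Pr(N_i\ge v)=\exp(-(1+o(1))v\log v)$, and boundary cells have smaller means. A union bound and independence give $N\sim\log(n^d)/\log\log(n^d)$ in probability. Since $M/n^d$ converges in probability to the intensity, $\log N\sim\log\log M$. This proves the claim for $L^\circ$, and (6) transfers it to $L^\star$. ∎

## Appendix C. Proof of the local certificate

The main point is that a birth can move far only by losing mass. We will show that the product $K_tx_t$ cannot increase.

### 1) A one-round estimate

**Lemma C.1.** *Suppose $x_t\le1$, and put $D_t=2\gamma(1)K_te^{-\tau_t}$. Then*

$$
x_{t+1}\le D_t,\qquad \sum_jr_j^{t+1}\|y_j-m_t\|_t^2\le D_t .
$$

*Proof.* Let $\tilde S=(1+2/d)S_t$. Direct division gives

$$
\frac{\mathcal N(y;m_t,S_t)}{\mathcal N(y;m_t,\tilde S)}=(1+2/d)^{d/2}\,e^{-\|y-m_t\|_t^2}.
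$$

Since $(1+2/d)^{d/2}\le e$ and $ve^{-v}\le1/e$, it follows that

$$
\|y-m_t\|_t^2\,\mathcal N(y;m_t,S_t)\le\mathcal N(y;m_t,\tilde S).
$$

By (3), the two quantities in the lemma are therefore at most $\gamma(1)e^{-\tau_t}$ times $Z(m_t,S_t)$ and $Z(m_t,\tilde S)$ respectively.

Both matrices dominate $\Psi/(\phi'+1)$. By (9), each of these values of $Z$ equals $\mathbb Ef(m_t+\xi)$ for a centred Gaussian $\xi$ with covariance at most $\tilde S$. Such a vector satisfies

$$
\mathbb E\|\xi\|_t^2\le\frac{(1+2/d)\,d}{d+2}=1 .
$$

Hence $\mathbb Ef(m_t+\xi)\le K_t(1+\mathbb E\|\xi\|_t)\le2K_t$. ∎

### 2) Proof of Theorem III.3

Assume (7) at round $t$. Lemma C.1 gives

$$
x_{t+1}\le D_t\le2\gamma(1)K_te^{-a/x_t}\le x_t/2 .
$$

Put $\nu=x_t/x_{t+1}\ge2$. The first condition of (7) clearly holds at round $t+1$. We verify the other two.

*The trace condition.* In both orders,

$$
\phi'S_{t+1}\preceq\Psi+\sum_jr_j^{t+1}(y_j-m_t)(y_j-m_t)^\top+S_t. \tag{15}
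$$

In the shape-first order, this holds because the last term of (2) is $S_t/\nu$. In the state-first order that term is $S_t$, and the scatter is taken about the weighted mean $m_{t+1}$, which only reduces it.

We have $\Psi\preceq(\phi'+x_t)S_t$, and $ww^\top\preceq(d+2)\|w\|_t^2S_t$ for every $w$. By Lemma C.1, the right side of (15) is at most

$$
\Big(\phi'+1+\frac{d+4}2x_t\Big)S_t\preceq(\phi'+2)S_t .
$$

Hence $S_{t+1}\preceq\beta S_t$. In the state-first order this gives

$$
\tau_{t+1}=\frac{\operatorname{Tr}(S_{t+1}^{-1}S_t)}{2x_{t+1}}\ge\frac a{x_{t+1}}.
$$

In the shape-first order, $\tau_{t+1}=a/x_{t+1}$ holds identically.

*The peak condition.* By Jensen's inequality and Lemma C.1,

$$
\|m_{t+1}-m_t\|_t^2\le D_t/x_{t+1}\le\nu/2 .
$$

Since $\nu\ge2$ and $\beta<3$, both $1+\sqrt{\nu/2}$ and $\sqrt\beta$ are at most $\nu$. Thus, for every $z$,

$$
1+\|z-m_t\|_t\le1+\sqrt{\nu/2}+\sqrt\beta\,\|z-m_{t+1}\|_{t+1}\le\nu\big(1+\|z-m_{t+1}\|_{t+1}\big).
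$$

It follows that $K_{t+1}\le\nu K_t$, that is, $K_{t+1}x_{t+1}\le K_tx_t$. The last condition of (7) can be written as

$$
4\gamma(1)\,(K_tx_t)\,x_t^{-2}e^{-a/x_t}\le1 .
$$

The function $x^{-2}e^{-a/x}$ increases on $(0,a/2]$, so this condition persists at round $t+1$. Induction proves the forward statement.

*The converse.* Suppose $x_t\to0$. The first and third conditions hold eventually because $K_t\le\kappa(1)$. The second needs checking only in the state-first order, where (15) always holds. The means stay in the convex hull of the data and $S_t$ is bounded below, so the scatter in (15) is at most $o(1)S_t$. Hence $\phi'S_{t+1}\preceq(\phi'+1+o(1))S_t$. So eventually $S_{t+1}\preceq\beta S_t$, and the trace condition follows as above. ∎

### 3) Proof of Corollary III.3.1

With the cell counts $N_i$ of Appendix B, put

$$
W(z)=\sup_i\frac{N_i}{1+|i-z|}.
$$

Gaussian decay and the bound $\lambda_j\ge\underline\lambda$ give, for all $z$ and $z'$,

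$$
f(z')\le c_3\sum_iN_ie^{-|i-z'|}\le c_4W(z)\big(1+|z'-z|\big).
$$

When $S_t\preceq\sigma^2I$, we have $\|w\|_t\ge|w|/(\sigma\sqrt{d+2})$, and so $K_t\le c_5W(m_t)$. Define

$$
\mathcal G=\{z:4\gamma(1)c_5W(z)\le Le^{a/L}\}.
$$

Since $xe^{a/x}$ decreases on $(0,a]$, the conditions in the corollary imply (7).

The exponential Markov inequality gives $\Pr(N_i>v)\le e^{(e-1)\bar\lambda-v}$. For $v\ge1$, a union bound then yields

$$
\Pr(W(z)>v)\le e^{(e-1)\bar\lambda}\,e^{-v}\sum_ie^{-|i-z|}\le c_1e^{-v}.
$$

Taking $c_1\ge e$ makes the final bound valid for $v<1$ as well. The result follows with $c_2=1/(4\gamma(1)c_5)$. ∎

## Appendix D. Proof of Theorem III.4

*(a)* Let $g(\zeta)=\mathcal F(q_\zeta)$. Along the path, the trace term $-\frac12\zeta x\operatorname{Tr}(S^{-1}C/\zeta)$ is constant, and the rest of the expected logarithm of (1) is affine in $\zeta$. The entropy of the position changes by $-\frac d2\log\zeta$. The conditional law of $\theta_j$ given $\theta_j\ne k$ does not change, so the entropy of $\theta_j$ is $h(\zeta r_j)$ plus an affine function. Therefore

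$$
g''(\zeta)=\frac d{2\zeta^2}-\sum_j\frac{r_j}{\zeta(1-\zeta r_j)}\ \ge\ \frac1{\zeta^2}\Big(\frac d2-\frac{\zeta x}{1-\zeta x}\Big).
$$

The right side is positive when $\zeta x<d/(d+2)$, and hence for all $\zeta\in(0,1)$.

At $\zeta=1$ the associations maximise the ELBO and lie in the interior of their simplices, so their first variation vanishes. Only the change in $C$ contributes to the derivative, giving

$$
g'(1)=\tfrac12\big[x\operatorname{Tr}(S^{-1}C)-d\big]\le0 .
$$

Thus $g'<0$ on $(0,1)$. In the shape-first order, $x\operatorname{Tr}(S^{-1}C)=d\,x_{t+1}/x_t$ at the end of round $t$, which gives the stated interpretation.

*(b)* At a local maximum, concavity in the associations forces them to equal their update. In particular $x>0$. Stationarity under rescaling of $C$ gives $x\operatorname{Tr}(S^{-1}C)=d$. If $x\le d/(d+2)$, part (a) would give arbitrarily close states with a larger ELBO, a contradiction.

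*(c)* Take one measurement and no other objects, so that $r_1=x$ and $V=0$. By (11),

$$
\mathcal E''(x)=\frac d{2x^2}-\frac1{x(1-x)}+\psi'(\eta'+x)+\frac14\psi_d'(\phi/2)+\frac d{2\phi(\phi-1)} .
$$

The sum of the first two terms is negative at $x=b>d/(d+2)$. The other three tend to zero as $\eta',\phi'\to\infty$, so we can fix a prior with $\mathcal E''(b)<0$.

The clutter intensity enters (11) only through $-x\log\lambda_1$. We can therefore choose $\lambda_1$ so that $\mathcal E'(b)=0$, which makes $b$ a local maximum of $\mathcal E$. Every state of mass $x$ has $\mathcal F\le\mathcal E(x)$, with equality at the state given by Lemma A.2. That state at $x=b$ is thus a local maximum of $\mathcal F$. It satisfies the second condition of (8) with equality, so neither (a) nor (b) holds with a larger constant. ∎
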